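# Normalized online learning when examples also have units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification when every feature and every example is multiplied by its own hidden scale. Either kind of scaling alone admits a mistake bound independent of the dynamic range of the data. Together they do not. We determine the optimal bound in high dimension up to a constant factor, and attain it with one parameter-free learner that is invariant to both scalings. Under the bipartite planted clique conjecture, no polynomial-time learner attains it for the Euclidean margin.

## 1 Introduction

A data matrix is often normalized twice. Columns are rescaled because features come in arbitrary units. Rows are rescaled because examples come with arbitrary gains, such as the length of a document or the exposure of an image. The two steps interact: the norm of a row depends on the units of the columns, and the scale of a column depends on the gains of the rows. Batch methods alternate between them (Sinkhorn, 1964).

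Ross, Mineiro and Langford (2013) introduced a scaling adversary that hides the units of the features, and gave online updates that make column normalization unnecessary. We let their adversary hide the gains as well. The sign of a linear predictor ignores gains and its weights absorb units, so the best classifier is unaffected. Can an online learner also be unaffected?

### 1.1 Adversarial Scaling on Two Sides

Suppose the properly normalized data has Euclidean margin $\gamma$ in dimension $d$. If only the gains are hidden, the Perceptron on unit-length examples makes at most $\gamma^{-2}$ mistakes.

If only the units are hidden, one can use the scale invariant methods that followed Ross et al. (Orabona et al., 2015; Kotłowski, 2017; Kempka et al., 2019; Mhammedi and Koolen, 2020). For instance, run Kotłowski's coordinate-wise algorithm with linear loss, updating only on mistakes. After $m$ mistakes its regret is at least $\gamma m$ and at most $O(\sqrt{m\log(dm)})$, so $m=O(\gamma^{-2}\log(d/\gamma))$. Both solutions take linear time per example.

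The two solutions do not compose. Consider the inputs $(4^j,-1)$, labeled by whether $j$ exceeds a hidden integer $\theta$. Dividing the first feature by $2\cdot4^\theta$ and then normalizing the rows gives a constant margin. But finding this normalization means finding $\theta$, which only the labels reveal.

Cutting plane learners tolerate bad scaling, at the price of a mistake bound proportional to $d$ times the logarithm of the dynamic range (Maass and Turán, 1994). Learners invariant to all linear maps also pay polynomially in $d$ (Luo et al., 2016), and cannot have useful range-free regret bounds (Kotłowski, 2017; Chen et al., 2026). For independent samples, the Forster transform removes the range at a sample cost polynomial in $d$ (Diakonikolas et al., 2023). We know of no earlier study of the margin under the best scaling of both rows and columns as an online benchmark.

### 1.2 Contributions

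We define a two-sided scaling adversary. Let the normalized examples lie in the unit $p$-norm ball with margin $\gamma$ and dynamic range $\Delta$, and let $1/p+1/q=1$. For each $1<p\le\infty$, in high dimension, the optimal number of mistakes is

$$\Theta\big(\gamma^{-\max(2,q)}\log d+\gamma^{-q}\log\log\Delta\big).$$

The second term is the price of hiding both sides, and it remains even if all inputs are shown in advance. It reflects the fact that only $O(\gamma^{-q})$ scales must be searched for over the full range. The others can be read from the examples up to polynomial factors.

We also give a linear-time update with $O(d\gamma^{-2}\log(d\Delta))$ mistakes on dense data.

Finally, we show that two-sided scaling creates a computational gap that neither side creates alone. For $p=2$ the optimum is $\tilde O(\gamma^{-2})$, but under the bipartite planted clique conjecture polynomial-time learners need about $\gamma^{-8/3}$ mistakes.

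## 2 Notation

Features are indexed by $i$ and rounds by $t$. Inputs are $x_t\in\mathbb R^d$ and labels are $y_t\in\{\pm1\}$. A prediction of zero counts as a mistake. We take $1<p\le\infty$, write $q$ for its conjugate, and put $r=\max(2,q)$. Logarithms are natural unless marked, and asymptotic constants may depend on $p$.

A learner is *doubly invariant* if its predictions are unchanged when each $x_{ti}$ is multiplied by $a_ts_i$, for any positive numbers $a_t$ and $s_i$.

## 3 The algorithms

The simpler algorithm keeps two scale estimates per feature and uses the difference of their reciprocals as the weight.

> **Algorithm 1: TNP$(\gamma,v^0)$, two-sided normalized perceptron**
>
> 1. Set $v_i^+=v_i^-=v_i^0>0$.
> 2. For each example $(x,y)$:
>    - (a) Predict the sign of $\sum_i(1/v_i^+-1/v_i^-)x_i$.
>    - (b) On a mistake, let $N=\sum_i|x_i|(1/v_i^++1/v_i^-)$ and set
>    $$v_i^\pm\leftarrow v_i^\pm+\frac{\gamma}{16N}\Big(\frac\gamma2|x_i|\mp yx_i\Big).$$

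Dividing by $N$ cancels the gain. If $x_1$ has no zero entry, the choice $v_i^0=|x_{1i}|$ makes TNP doubly invariant.

The optimal algorithm takes a vote among sparse predictors that calibrate their weights against the examples they meet. A *plan* consists of:

- $k$ *slots*, where slot $l$ names a feature $i_l$ and a sign $\varepsilon_l$;
- a list of at most $2k$ *instructions* $(\tau,l,n)$, with $\tau\ge1$ and $n$ integers.

A plan keeps a magnitude $\omega_l>0$ for each slot and a partition of the slots into *blocks*. Initially each slot is an inactive block by itself, with $\omega_l=1$. To take step $\tau$ on input $x$, the plan does the following.

1. For each instruction $(\tau,l,n)$ with $x_{i_l}\ne0$, in order, it multiplies all magnitudes in the block of $l$ by a common factor so that $\omega_l|x_{i_l}|=e^{n/k^2}$.
2. It merges the blocks just rescaled, if any, into one active block.
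3. If exactly one active block contains a slot with $x_{i_l}\neq0$, it votes for the sign of $\sum\varepsilon_l\omega_lx_{i_l}$ over that block. Otherwise it abstains.

A block is thus a set of weights whose ratios have been settled.

The prior $\pi$ on plans makes independent choices. Each of $k$ and $\tau$ equals $j$ with probability $1/(j(j+1))$. Each $n$ has probability proportional to $(1+|n|)^{-2}$. The features, the signs, the number of instructions and the slots they name are uniform.

> **Algorithm 2: TNV, two-sided normalized vote**
>
> 1. Give each plan its prior weight, and set $\tau=1$.
> 2. For each example $(x,y)$:
>    - (a) Every plan takes step $\tau$ on $x$.
>    - (b) Predict the label with the larger total vote, or $+1$ on a tie.
>    - (c) If correct, undo the steps taken in (a).
>    - (d) Otherwise halve the weight of each plan that did not vote for $y$, and increase $\tau$ by one.

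The outer loop is Weighted Majority (Littlestone and Warmuth, 1994). TNV has no parameters and is doubly invariant on all data. Indeed, rescaling the data multiplies each $\omega_l$ by $1/s_{i_l}$ and by a positive constant shared within its block. This holds initially, and merging preserves it because all blocks rescaled in round $t$ receive the same constant $1/a_t$.

## 4 The Two-Sided Scaling Adversary Setting

The game proceeds as follows.

1. The adversary privately fixes units $s_1,\dots,s_d>0$ and a vector $u$ with $\|u\|_q\le1$.
2. In round $t$:
   - (a) It privately picks a gain $a_t>0$ and a vector $z_t$ with $\|z_t\|_p\le1$.
   - (b) The learner sees $x_{ti}=a_ts_iz_{ti}$ and predicts.
   - (c) The label $y_t$ is revealed.

With all gains equal to one, this is the adversary of Ross et al. with $S=\mathrm{diag}(s_i^{-2})$ and output bound $1$.

### 4.1 Competing against a Large Margin Predictor

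Let $0<\gamma\le1$ and $\Delta\ge16$. A labeled sequence is *$(\gamma,\Delta)$-admissible* if it can be produced in this game with

$$y_tu^\top z_t\ge\gamma\qquad\text{and}\qquad |z_{ti}|\in\{0\}\cup[1/\Delta,1]\qquad\text{for all }t,i.$$

The range $\Delta$ refers to the normalized data and places no restriction on units or gains. If inputs, units and gains are all double precision numbers, one can take $\log\log\Delta<8$.

## 5 Analysis

We consider normalization in advance, then streaming learners, then learners that see all inputs beforehand. Proofs are in the appendix.

### 5.1 Normalizing in Advance

No rule for pre-normalization that ignores the labels can recover the margin.

**Lemma 1.** *Let $d=2$ and $\Delta\ge64$. There is a set of inputs with the following property. For every rescaling of its rows and columns into the unit $p$-norm ball, some $(1/6,\Delta)$-admissible labeling has margin only $O(\Delta^{-1/2})$ on the rescaled data.*

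A Perceptron bound applied after pre-normalization can therefore be of order $\Delta$.

### 5.2 Streaming Case

TNP reduces this dependence to a logarithm.

**Theorem 1.** *Let $\Lambda=\max_i(v_i^0/s_i)/\min_i(v_i^0/s_i)$. On a $(\gamma,\Delta)$-admissible sequence, TNP makes at most $128\,d\gamma^{-2}\log(4d\Lambda)$ mistakes. If $x_1$ has no zero entry and $v_i^0=|x_{1i}|$, then $\Lambda\le\Delta$.*

TNV improves exponentially on this in both $d$ and $\log\Delta$.

**Theorem 2.** *There is a universal constant $C$ such that, for all $p,\gamma,\Delta$, TNV makes at most*

$$M=C\Big(k\log(dk)+(54/\gamma)^q\log\log\Delta\Big),\qquad k=\lceil(160/\gamma)^r\rceil,$$

*mistakes on every $(\gamma,\Delta)$-admissible sequence. If $M$ is known, it suffices to keep $e^{O(M)}$ plans.*

For fixed $p$ and $\gamma$, the work per round is thus polynomial in $d$ and $\log\Delta$.

The proof starts from Maurey's sampling argument (Pisier, 1981), as used for margins by Schapire et al. (1998), which replaces $u$ by $k$ weights. Naming the order of magnitude of each weight would cost $k\log\log\Delta$. The new step is to notice that a typical example has $\Omega(\gamma^qk)$ slots whose contributions are comparable, so the example itself nearly determines their relative weights. Only $O(\gamma^{-q})$ such groups can be disjoint. For the max norm, this lowers the coefficient of $\log\log\Delta$ from $\gamma^{-2}$ to $\gamma^{-1}$.

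The reduction of Ben-David et al. (2009) extends the bound to noisy data.

**Corollary 1.** *Given $T$ and $M$, there is a randomized doubly invariant learner with the following guarantee. If deleting $L$ of the $T$ examples leaves a $(\gamma,\Delta)$-admissible sequence, its expected number of mistakes is at most $L+M+O(\sqrt{TM\log(T+1)})$.*

### 5.3 Transductive Case

In the analysis of Ross et al., a first pass over the inputs removes all dependence on the range. Here it does not help.

**Theorem 3.** *For each $p$ there are $c,C'>0$ such that the following holds whenever $\gamma\le1/8$, $d\ge C'\gamma^{-4r}$ and $\Delta\ge d^2$. There are a fixed input sequence and a distribution on its $(\gamma,\Delta)$-admissible labelings on which every learner makes at least*

$$c\big(\gamma^{-r}\log d+\gamma^{-q}\log\log\Delta\big)$$

*mistakes in expectation. The learner may be randomized and may know all inputs in advance.*

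In this range $\log(dk)=O(\log d)$, so Theorems 2 and 3 match.

## 6 Computation

The running time of TNV grows exponentially as the margin shrinks. Under the following conjecture, stated by Brennan and Bresler (2020) in a stronger form, it cannot be made polynomial.

**Bipartite planted clique conjecture.** Fix $\epsilon>0$. Let $m$ and $n$ be polynomially related, with $\kappa\le m^{1/2-\epsilon}$ and $k\le n^{1/2-\epsilon}$. No randomized polynomial-time test distinguishes, with error probability $o(1)$, a uniform matrix in $\{\pm1\}^{m\times n}$ from one in which a uniformly chosen $\kappa\times k$ submatrix is set to $+1$.

**Theorem 4.** *Assume this conjecture, and let $p=2$ and $\delta>0$. No randomized polynomial-time learner makes at most $\gamma^{-8/3+\delta}\,\mathrm{polylog}(d\Delta)$ expected mistakes on all $(\gamma,\Delta)$-admissible sequences.*

The theorem places no restriction on the form of the learner's predictions.

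The double logarithm meets a separate obstacle, even if polynomial dependence on $d$ is allowed. Call a learner *proper* if, like TNP, it fixes a weight vector before seeing each input. Encode inputs and weights in floating point, with exponents in binary. The next result adapts the exponential embedding of mean payoff games into linear programs (Schewe, 2009).

**Theorem 5.** *If, for some $p$, a deterministic proper polynomial-time learner makes $\mathrm{poly}(d,1/\gamma,\log\log\Delta)$ mistakes on all admissible sequences, then mean payoff games can be solved in polynomial time.*

## 7 Summary

Hiding the gains as well as the units adds a term of order $\gamma^{-q}\log\log\Delta$ to the optimal mistake bound. One doubly invariant learner attains the optimum for every $p$ at once. Pre-normalization does not recover the margin, and for $p=2$ the optimum is conditionally out of reach in polynomial time.

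We have not determined the best bound achievable in polynomial time. A bound polynomial in $1/\gamma$, $\log d$ and $\log\Delta$ would solve the problem of attribute-efficient learning of decision lists (Blum, 1990; Klivans and Servedio, 2006). To see this for a list of length $k$, use literals and a constant as features. Give the $j$th rule the unit $3^j$ and every unused feature the unit $3^{k+1}d$. Then $\gamma=\Omega(1/k)$ and $\Delta=O(3^kd)$.

## 8 Appendix (Proofs)

### 8.1 Proof of Lemma 1

Let $N\ge2$ satisfy $4^N\le\Delta$. The *threshold instance* has inputs $(4^j,-1)$ for $j=1,\dots,N-1$. For $\theta\in\{0,\dots,N-1\}$, input $j$ is labeled $+1$ exactly when $j>\theta$.

Take units $(2\cdot4^\theta,1)$ and gains that make $\|z\|_1=1$. Then $z$ is proportional to $(4^{j-\theta}/2,-1)$. Its larger entry has the sign of the label, and the ratio of the two magnitudes lies between $2$ and $4^{N-1}$. Hence

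$$y(z_1+z_2)\ge1/3,\qquad \min(|z_1|,|z_2|)\ge4^{-N}\ge1/\Delta.\tag{1}$$

With $u=(1/2,1/2)$, every such labeling is $(1/6,\Delta)$-admissible.

Now let $N=\lfloor\log_4\Delta\rfloor$. After any column scaling, input $j$ is proportional to $(c4^j,-1)$ for some $c>0$. The margin is largest when the rows have unit norm.

If $c\le2^{-N}$, rows $1$ and $2$ are both within $O(2^{-N})$ of $(0,-1)$. Otherwise rows $N-2$ and $N-1$ are both within $O(2^{-N})$ of $(1,0)$. Choose $\theta$ to give the two close rows opposite labels. The margin is at most half their distance, which is $O(\Delta^{-1/2})$. ∎

### 8.2 Proof of Theorem 1

Let $j$ range over the $2d$ pairs $(i,\pm)$, and put $\xi_j=\pm yx_i$ and $s_j=s_i$. A mistake means $\sum_j\xi_j/v_j\le0$. The update multiplies $v_j$ by $1+\delta_j$, where

$$\delta_j=\frac{\gamma}{16Nv_j}\Big(\frac\gamma2|\xi_j|-\xi_j\Big),\qquad N=\sum_j\frac{|\xi_j|}{v_j}.$$

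Thus $\sum_j\delta_j\ge\gamma^2/32$ and $\sum_j|\delta_j|\le\gamma/8$. In particular, $v$ stays positive. Since $\log(1+\delta)\ge\delta-\delta^2$ for $|\delta|\le1/2$, each mistake raises $\sum_j\log v_j$ by at least $\gamma^2/64$.

Let $\tilde u_j=\max(\pm u_i,0)+1/(2d)$, which lies in $[1/(2d),2]$. The added constants cancel in the signed sum, so

$$\sum_j\tilde u_j\xi_j/s_j\ge a_t\gamma,\qquad \sum_j\tilde u_j|\xi_j|/s_j\le a_t\big(1+\|z_t\|_1/d\big)\le2a_t.$$

It follows that the sum of the numbers $b_j=\tilde u_jv_j/s_j$ never increases. Their geometric mean therefore stays below their initial maximum, which is at most $4d\Lambda$ times their initial minimum. After $m$ mistakes, $m\gamma^2/64\le2d\log(4d\Lambda)$. This comparison of a sum with a product follows Karmarkar (1984) and Chubanov (2015).

Finally, if $v_i^0=|x_{1i}|\neq 0$ for all $i$, then $v_i^0/s_i=a_1|z_{1i}|\in[a_1/\Delta,a_1]$. ∎

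### 8.3 Proof of Theorem 2

Fix $k=\lceil(160/\gamma)^r\rceil$ and $B=(54/\gamma)^q$. For $p=\infty$, read all $p$-th power means as maxima.

**Lemma 2.** *For any $m$ admissible examples there are features $i_1,\dots,i_k$ and numbers $c_l$ with $|c_l|\ge1$ such that $\zeta_{tl}=c_lz_{t,i_l}$ satisfies, for at least $9m/10$ rounds $t$,*

$$\frac1k\sum_ly_t\zeta_{tl}\ge\frac\gamma2\qquad\text{and}\qquad\Big(\frac1k\sum_l|\zeta_{tl}|^p\Big)^{1/p}\le20.\tag{2}$$

*Proof.* Let $\sigma_i=(\frac1m\sum_t|z_{ti}|^p)^{1/p}$. Then $\|\sigma\|_p\le1$, so $Z=\sum_i|u_i|\sigma_i$ lies in $(0,1]$. Draw each $i_l$ independently, equal to $i$ with probability $|u_i|\sigma_i/Z$, and set $c_l=\mathrm{sign}(u_{i_l})/\sigma_{i_l}$. Then $\mathbb E[y_t\zeta_{tl}]=y_tu^\top z_t/Z\ge\gamma$.

For every outcome and every $l$, the $p$-th power mean of $|\zeta_{tl}|$ over $t$ equals one. By Markov's inequality, the second condition of (2) fails on at most $m/20$ rounds.

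Let $\rho=\min(p,2)$, so that $r=\rho/(\rho-1)$ and $\frac1m\sum_t|\zeta_{tl}|^\rho\le1$. The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum X_l|^\rho\le2\sum\mathbb E|X_l|^\rho$ for independent centered variables and $1\le\rho\le2$. Centering multiplies a $\rho$-th moment by at most $2^\rho$. So the expected fraction of rounds failing the first condition is at most

$$2\cdot2^\rho k^{1-\rho}(2/\gamma)^\rho\le2\cdot40^{-\rho}\le1/20.$$

Some outcome is at least as good as this expectation. ∎

**Lemma 3.** *For any $m$ admissible examples, some plan that takes step $t$ on example $t$ votes correctly at least $9m/10$ times and satisfies*

$$\log(1/\pi)\le C_1k\log(dkm)+2B\log\log\Delta,$$

*where $C_1$ is universal.*

*Proof.* Use the slots from Lemma 2, with $\varepsilon_l=\mathrm{sign}(c_l)$. Call a round *good* if (2) holds. In a good round, call $A_t=\{l:|\zeta_{tl}|\ge\gamma/8\}$ the *significant* slots. Hölder's inequality gives $\gamma/2\le\gamma/8+20(|A_t|/k)^{1/q}$, so

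$$|A_t|\ge k/B>2.\tag{3}$$

*The instructions.* We choose them in time order, and only for good rounds. In such a round, list two kinds of blocks:

- the inactive singleton blocks whose slot is significant;
- the active blocks containing a slot with $x_{t,i_l}\ne0$.

These blocks cover $A_t$. If only one is listed, it is active by (3), and we issue no instruction.

Otherwise choose a pivot $l$ with $x_{t,i_l}\ne0$ in each listed block, significant if possible. Issue the instruction $(t,l,n)$ with $n=\lfloor k^2\log|\zeta_{tl}|\rfloor$. Call it *expensive* if the pivot is not significant.

*Counting.* A round with $h\ge2$ instructions lowers the total number of blocks by $h-1\ge h/2$. So there are at most $2k$ instructions.

Suppose round $t$ issues instructions, and $e_t$ of them are expensive. Expensive instructions belong to active blocks. If $A_t$ contains an active slot, the number of active blocks falls by at least $e_t$. Otherwise call the round *fresh*; the number of active blocks then falls by $e_t-1$.

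The sets $A_t$ of fresh rounds are disjoint, because their slots become active and stay active. By (3) there are at most $B$ fresh rounds. The number of active blocks starts at zero and is never negative, so $\sum_te_t\le B$.

*Correctness.* Put $\omega_l^*=|c_l|/s_{i_l}$, so that $\omega^*_l|x_{t,i_l}|=a_t|\zeta_{tl}|$. Define the *spread* of a block as the maximum minus the minimum of $\log(\omega_l/\omega_l^*)$ over it. We claim that a block of size $b$ has spread at most $(b-1)/k^2$.

Rescaling preserves spread. After rescaling in round $t$, every pivot has $\log(a_t\omega_l/\omega^*_l)\in[-1/k^2,0]$. The merged spread is therefore at most $1/k^2$ plus the sum of the previous spreads. The claim follows by induction.

After the instructions of a good round, exactly one active block $E$ meets the support of $x_t$, and $E\supseteq A_t$. By the claim, the vote is the sign of $\sum_{l\in E}\theta_l\zeta_{tl}$ for some numbers $\theta_l\in[1-1/k,1]$. By (2),

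$$\frac{y_t}{k}\sum_{l\in E}\theta_l\zeta_{tl}\ge\frac\gamma2-\frac\gamma8-\frac{20}{k}>0.$$

So the vote is correct in every good round.

*The prior.* A significant pivot has $\gamma/8\le|\zeta_{tl}|\le20k$, so $1+|n|\le k^3$. Any other pivot has $1/\Delta\le|\zeta_{tl}|\le1$, because $|c_l|\ge1$, so $1+|n|\le k^3\log\Delta$.

The slots and the two lengths contribute $O(k\log(dk))$ to $\log(1/\pi)$. Each instruction contributes $O(\log(km))$, and each expensive one contributes a further $2\log\log\Delta$. ∎

To prove the theorem, consider the first $m$ mistakes of TNV. Steps on other rounds are undone, so each plan takes step $t$ on the $t$-th of these examples.

At a mistake, the plans voting correctly hold at most half the weight. The total weight after $m$ mistakes is therefore at most $(3/4)^m$. The plan from Lemma 3 retains weight at least $\pi2^{-m/10}$. Since $\log(4/3)-\frac1{10}\log2>\frac15$,

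$$m\le5C_1k\log(dkm)+10B\log\log\Delta.$$

Substituting $\log m\le m/(10C_1k)+\log(10C_1k)$ gives $m\le M$ for a suitable $C$.

For the last assertion, run the same argument with $m=\lfloor M\rfloor+1$. It uses only a plan with $\pi\ge e^{-C_2M}$, for a universal $C_2$, and there are at most $e^{C_2M}$ such plans. ∎

### 8.4 Proof of Corollary 1

For each set $J$ of at most $M$ rounds, form an expert that predicts with TNV but restores its state after every round outside $J$. Let $J$ be the set of mistakes that TNV makes on the admissible subsequence. That expert errs only on $J$ and on deleted rounds. There are at most $(T+1)^M$ experts, so randomized weighted majority has regret $O(\sqrt{TM\log(T+1)})$ to it. ∎

### 8.5 Proof of Theorem 3

It suffices to prove each term separately. Unused features are zero.

*The range term.* Let $n=\lfloor\frac12(3\gamma)^{-q}\rfloor\ge1$ and $h=\lfloor\log_2\log_4\Delta\rfloor$. On each of $n$ disjoint pairs of features, place a threshold instance with $N=2^h$ and an independent uniform $\theta$. Give these features the weights $u_i=(2n)^{-1/q}\ge3\gamma$. By (1), every resulting labeling is admissible.

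Within each instance, present the indices $j$ in decreasing order of the largest power of two dividing $j$. Each of these $h$ levels contains the midpoint of the interval of remaining values of $\theta$. Its label is a fair coin given all previous labels. The expected number of mistakes is at least $nh/2=\Omega(\gamma^{-q}\log\log\Delta)$.

*The dimension term.* We first construct $H\in\{0,\pm1\}^{K\times n}$ with nonzero rows $H_b$, where $K=\Omega(\gamma^{-r})$ and $n=O(\gamma^{-2r})$. It will have the property that for each $y\in\{\pm1\}^K$, some $v\in\{\pm1\}^n$ satisfies

$$y_b(Hv)_b\ge2\gamma\,n^{1/q}\|H_b\|_p\qquad\text{for all }b.\tag{4}$$

If $q\ge2$, take the identity matrix of size $\lfloor(2\gamma)^{-q}\rfloor$.

If $q<2$, take $K=\lfloor(8\gamma)^{-2}\rfloor$. Let the columns list a sample space of $K$ four-wise independent uniform signs. Such a space exists with size $O(K^2)$ (Alon et al., 1987). Repeat the list until $n\ge4K^2$.

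For a probability vector $\alpha$ and a uniform column $j$, let $X=\sum_b\alpha_by_bH_{bj}$. Then $\mathbb EX^2\ge1/K$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality, as in Berger (1997), gives

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge1/\sqrt{3K}.$$

By the minimax theorem, the polytope of vectors $v\in[-1,1]^n$ with $y_b(Hv)_b\ge n/\sqrt{3K}$ for all $b$ is nonempty. A vertex has at most $K$ coordinates other than $\pm1$. Rounding them to the nearest sign leaves

$$y_b(Hv)_b\ge n/\sqrt{3K}-K\ge n/(4\sqrt K)\ge2\gamma n,$$

which is (4).

Choose $C'$ so that $d\ge4n^2$, and now set $h=\lfloor\log_2(d/n)\rfloor=\Omega(\log d)$. Index features by pairs $(j,\sigma)$ with $j\le n$ and $\sigma\in\{\pm1\}^h$. Index examples by pairs $(b,e)$ with $b\le K$ and $e\le h$. The corresponding entry is $H_{bj}\sigma_e$.

Given any labeling, choose $v^{(e)}$ by (4) for each $e$. For each $j$, give the feature $(j,(v_j^{(1)},\dots,v_j^{(h)}))$ unit $1$ and weight $n^{-1/q}$. Give all other features unit $d$ and weight zero. Use the gain $2\|H_b\|_p$ on example $(b,e)$.

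Then $\|z\|_p\le1$, the margin is at least $\gamma$ by (4), and nonzero entries have magnitude at least $1/(2dn)\ge1/d^2$. So every labeling is admissible. Uniform labels force $Kh/2=\Omega(\gamma^{-r}\log d)$ expected mistakes. ∎

### 8.6 Proof of Theorem 4

We use the learner to distinguish admissible labels from random ones, as in Daniely et al. (2014). The incidence rotation below is a variant of one used by Brennan and Bresler (2020) for robust estimation. It spreads the planted signal over most rows, and two-sided scaling lets us repair the remaining rows.

*Parameters.* We may assume $\delta<1$. For a large prime $Q$, set

$$\ell=Q^2+Q+1,\quad b=\lceil Q^{2-\delta}\rceil,\quad m=b\ell,\quad \kappa=b\lceil\log Q\rceil^2,\quad k=Q^3\lceil\log Q\rceil^2,\quad n=k^3.$$

These satisfy the conditions of the conjecture, since $(2-\delta)/(4-\delta)<1/2$.

*The rotation.* Let $A$ be the line–point incidence matrix of the projective plane of order $Q$, and let $J$ be the all-ones matrix. Each row and column of $A$ has $Q+1$ ones, and $AA^\top=QI+J$. Put

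$$R=(cJ-A)/\sqrt Q,\qquad c=(Q+1+\sqrt Q)/\ell\ge1/Q.$$

Since $c^2\ell-2c(Q+1)+1=0$, the matrix $R$ is orthogonal. It is at least $Q^{-3/2}$ wherever $A$ is zero.

*The reduction.* Multiply each entry of the given $m\times n$ sign matrix by the absolute value of an independent standard Gaussian. Split the rows into $b$ groups of size $\ell$, and multiply each group on the left by $R$. Round to the nearest multiple of $1/n$, and call the result $G$. This can be sampled in polynomial time to within total variation $o(1)$.

Draw independent uniform labels $y_t$, and present the inputs

$$x_t=(y_tG_t,\ e_t)\in\mathbb R^{n+m},\qquad t=1,\dots,m.$$

Here $e_t$ is the $t$-th basis vector, so each example has one private feature.

*Null case.* Before rounding, $G$ has independent standard Gaussian entries. The inputs are therefore independent of the labels, and any learner makes at least $m/3$ mistakes with probability $1-o(1)$.

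*Planted case.* With probability at least $1-b(1-1/b)^\kappa=1-o(1)$, each group contains a planted row. Condition on planted sets with this property, and let $K$ be the set of planted columns.

Call a row of $G$ *bad* if its line contains a point indexing a planted row of the same group. There are at most $\kappa(Q+1)\le k$ bad rows.

Before rounding, the entries of row $t$ have a common mean $\mu_t$ on $K$ and mean zero elsewhere. We always have $|\mu_t|\le\sqrt\kappa\le Q$. If $t$ is not bad, then $\mu_t\ge\sqrt{2/\pi}\,Q^{-3/2}$.

Each unrounded entry is a $1$-Lipschitz function of the Gaussians, and each row sum over $K$ is $\sqrt k$-Lipschitz. Gaussian concentration and a union bound give some $D=\Theta(\sqrt{\log Q})$ such that, with probability $1-o(1)$:

- every entry of $G$ is within $D$ of the mean stated above;
- every sum $\sum_{i\in K}G_{ti}$ is within $D\sqrt k$ of $k\mu_t$.

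Choose unit $1$ on $K$, unit $1/n$ on the private features of bad rows, and unit $n$ everywhere else. Let $u$ equal $1/\sqrt{2k}$ on $K$, equal $y_t/\sqrt{2k}$ on the private feature of each bad row $t$, and vanish elsewhere. Then $\|u\|_2\le1$.

Write $\bar x_{ti}=x_{ti}/s_i$ and take $a_t=\|\bar x_t\|_2$. The features with unit $n$ contribute at most $1$ to this norm. For large $Q$ there are two cases.

- If $t$ is not bad, then $\sqrt k\mu_t\ge\frac34\log Q$, which is much larger than $D$. Hence $y_tu^\top\bar x_t\ge\sqrt k\mu_t/2$, while $a_t\le\sqrt k(\mu_t+2D)$.
- If $t$ is bad, its private entry equals $n$ and its entries on $K$ have total magnitude at most $k(Q+D)\le n/4$. Hence $y_tu^\top\bar x_t\ge3n/(4\sqrt{2k})$, while $a_t\le3n/2$.

In both cases the margin is at least $\gamma=Q^{-3/2}/\log^2Q$. Nonzero entries of $\bar x_t$ have magnitude at least $n^{-2}$, and $a_t\le2n$. So the sequence is $(\gamma,2n^3)$-admissible.

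The supposed learner makes $Q^{4-3\delta/2+o(1)}=o(m)$ expected mistakes on it. By Markov's inequality, comparing its mistake count with $m/4$ distinguishes the two cases with error $o(1)$. This contradicts the conjecture. ∎

### 8.7 Proof of Theorem 5

Solving mean payoff games is polynomial-time equivalent to deciding whether a system of constraints

$$\alpha_i\le\max(\alpha_j,\alpha_l)+c$$

has an integer solution, where the integers $c$ are written in binary (Möhring et al., 2004; Atserias and Maneva, 2010). Let there be $d$ variables, and let $W\ge1$ bound every $|c|$. After trivial simplifications, $i\notin\{j,l\}$ in each constraint.

Put $\beta=4^d$. Form the inputs $e_1,\dots,e_d$, and the input $2\beta^c(e_j+e_l)-e_i$ for each constraint. Label them all $+1$. Their floating point encodings have polynomial length.

Suppose $w$ classifies all these inputs correctly. Then $w>0$, and $\alpha=\log_\beta w$ satisfies

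$$\alpha_i<\max(\alpha_j,\alpha_l)+c+1/d$$

for every constraint. Keep only a maximizing index in each constraint, obtaining a system of difference constraints. Around any simple cycle the offsets $c$ sum to more than $-1$, hence to at least $0$. Shortest paths then give an integer solution of the original system with $|\alpha_i|\le dW$. The same argument, applied to any solution, shows that a satisfiable system has a solution of this size.

Conversely, given such a solution, take $s_i=\beta^{-\alpha_i}$, $u_i=1/d$, and gains making $\|z\|_1=1$. In every normalized example the positive entries total at least twice the negative entry. So any sequence of these examples is admissible, with $\gamma=1/(3d)$ and $\log\log\Delta=O(\log(2dW))$.

Now repeatedly give the learner an example misclassified by its current weights. The sign of a sum of three floating point terms can be computed in polynomial time. If no such example exists, report that the system is satisfiable. If the learner exceeds its polynomial bound on mistakes or time, report that it is not. The two preceding paragraphs show that both answers are correct. ∎
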